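# Dempster's rule and default reasoning: the cost of finitely many postulates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benferhat, Saffiotti and Smets obtained property inheritance by treating defaults as independent sources and combining them by Dempster's rule. We ask whether qualitative postulates can replace this construction. We consider postulates in the style of Kraus, Lehmann and Magidor, with side conditions on how the vocabulary of one base splits. A ranking obeys all such postulates valid for Dempster's rule exactly when it comes from a conflict-free combination of belief functions, one on the atoms of each default. For defaults of bounded size, entailment over these rankings is in $\Pi_2^p$. By contrast, every finite set of these postulates gives a strictly weaker entailment. If the set contains conditional independence for all splittings, that entailment is coNEXPTIME-hard for arbitrary propositional queries, even on bases made of disjoint copies of three fixed defaults.

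## 1. Introduction

A system for default reasoning should let specific rules override general ones, let exceptional classes inherit the properties that are not in dispute, and stay silent when the arguments are balanced. Benferhat, Saffiotti and Smets (1995, 2000) addressed these demands with a system called LCD. Each default becomes a belief function with an infinitesimal mass of doubt, the functions are combined by Dempster's rule, and the infinitesimals are chosen by least commitment. Their 1995 paper leaves two questions open.

- *Characterization*: which logical rules describe this kind of reasoning?
- *Independence*: what can be done without assuming that the defaults come from independent sources?

When inheritance is not required, numbers can be dispensed with. Infinitesimal probabilities, infinitesimal belief functions and arbitrary rankings all give the finitely axiomatized system **P** (Kraus et al., 1990; Lehmann and Magidor, 1992; Benferhat et al., 1995). One might hope to do the same for inheritance, by keeping a few postulates that Dempster's rule validates and discarding the sources.

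We show that this fails for a broad class of postulates, which we call *schemata*. A schema is a Boolean combination of conditional assertions about one base, with side conditions on vocabularies. Our results are as follows.

- The schemata valid for Dempster's rule, taken all together, characterize conflict-free combination of belief functions local to the defaults (Theorem 1). The resulting entailment is in $\Pi_2^p$ for defaults of bounded size.
- No finite set of them is complete. Every finite set that contains conditional independence makes entailment over rankings coNEXPTIME-hard (Theorem 2).
- Conditional independence alone gives a system without sources that handles the benchmark examples of the 1995 paper, including the one on which LCD is doubtful. It is coNEXPTIME-complete.

Thus dropping the numbers makes the reasoning provably intractable, and no finite number of further valid schemata repairs this. For comparison, the default systems classified by Eiter and Lukasiewicz (2000) all lie within $\Pi_2^p$.

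Several earlier works are close. Products of infinitesimals reappear as the c-representations of Kern-Isberner (2001), and reasoning over all of them is c-inference (Beierle et al., 2016). Vocabulary postulates were developed by Kern-Isberner et al. (2020) and Heyninck et al. (2023). Our conditional independence is the postulate of the latter paper *without its restriction to "safe" splittings*, and our lower bound uses this stronger form.

That additive representations need infinitely many conditions is a classical theme (Scott and Suppes, 1958; Kraft et al., 1959; Scott, 1964). Ibeling et al. (2023) prove that the logic of comparative probability is not finitely axiomatizable. These results concern the incompleteness of finite systems. Our main theorem also bounds the complexity of all of them from below, in the setting of defaults.

Section 2 recalls the semantics. Section 3 introduces schemata and proves the characterization. Section 4 states the main theorem, which is proved in sections 5 and 6. Section 7 shows what changes when postulates may compare different bases.

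## 2. Background

### 2.1. Defaults and rankings

A *default* $d=\alpha\to\beta$ is a pair of propositional formulae. We assume that $\alpha$ is satisfiable and that $d$ mentions at least one atom. A *base* $\Delta$ is a finite multiset of defaults, and $\Sigma$ is the set of its atoms. Any further atom $r$ can be brought into $\Sigma$ by the trivial default $r\to r$.

A *world* is a truth assignment to $\Sigma$, which we also identify with its set of true atoms. It *violates* $d$ if it falsifies $\phi_d=\neg\alpha\vee\beta$.

A *ranking* is a total preorder $\preceq$ on the worlds, lower worlds being better. It accepts $\alpha\mathrel{|\!\sim}\beta$ if all best models of $\alpha$ satisfy $\beta$. The accepted assertions obey system **P** and rational monotonicity. A ranking is a *model* of $\Delta$ if it accepts every default of $\Delta$. In a model, the best worlds violate no default.

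### 2.2. A reminder on Dempster's rule

Give each default a weight $w_d>0$, and represent it by the belief function with mass $1-\varepsilon^{w_d}$ on the models of $\phi_d$ and mass $\varepsilon^{w_d}$ on the set of all worlds. In the Dempster combination, a world $\omega$ has plausibility proportional to $\varepsilon^{\kappa(\omega)}$, where

$$\kappa(\omega)=\sum\{w_d \mid \omega \text{ violates } d\}.$$

The conditional belief in $\beta$ given $\alpha$ tends to 1 as $\varepsilon\to0$ exactly when the ranking by $\kappa$ accepts $\alpha\mathrel{|\!\sim}\beta$ (Benferhat et al., 1995, Lemmas 1 and 5). If this ranking is a model of $\Delta$, we call it a *Dempster model*. LCD further restricts the weights by least commitment.

We will use Motzkin's *theorem of the alternative*. If a finite homogeneous system of strict and weak linear inequalities with integer coefficients has no solution, then some nonnegative integer combination of its rows vanishes and gives a positive coefficient to a strict row.

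## 3. Postulates for Dempster's rule

**Definition 1.** A *schema* consists of:

- an integer $r$ and a family $\mathcal H$ of subsets of $\{1,\dots,r\}$;
- finitely many formula variables, each with a *scope* $I\subseteq\{1,\dots,r\}$, some of them *marked*;
- a Boolean combination $\Phi$ of assertions $F\mathrel{|\!\sim}F'$, where $F,F'$ are Boolean combinations of the variables.

An *instance* for $\Delta$ is given by a partition $\Sigma_1,\dots,\Sigma_r$ of $\Sigma$ (empty parts allowed) and a substitution. Write $\Sigma_I=\bigcup_{i\in I}\Sigma_i$. The atoms of each default must lie in $\Sigma_H$ for some $H\in\mathcal H$. A variable of scope $I$ is replaced by a formula over $\Sigma_I$, which must be a complete conjunction of literals over $\Sigma_I$ if the variable is marked.

A consequence relation or ranking for $\Delta$ *obeys* the schema if it makes $\Phi$ true in every instance. The schema is *sound* if every Dempster model of every base obeys it.

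The rules of **P** and rational monotonicity are sound schemata with $r=1$. Inheritance is expressed by the following schema.

**(CI)** Suppose that each default is over $\Sigma_1\cup\Sigma_3$ or over $\Sigma_2\cup\Sigma_3$. Let $\alpha,\beta$ be over $\Sigma_1$, let $\gamma$ be over $\Sigma_2$, and let $\eta$ be a complete conjunction over $\Sigma_3$. Then, unless $\gamma\mathrel{|\!\sim}\bot$,

$$\alpha\wedge\eta\mathrel{|\!\sim}\beta\quad\text{iff}\quad\alpha\wedge\gamma\wedge\eta\mathrel{|\!\sim}\beta .$$

**Lemma 1.** A ranking obeys (CI) iff, for every such partition, the comparison between worlds $(a,b,e)$ and $(a',b,e)$ does not depend on their common $\Sigma_2$-part $b$. The schema (CI) is sound.

*Proof.* Assume (CI). Then $(a,b,e)\prec(a',b,e)$ iff $(a\vee a')\wedge b\wedge e\mathrel{|\!\sim}\neg a'$, iff $(a\vee a')\wedge e\mathrel{|\!\sim}\neg a'$.

Conversely, the condition gives for each $e$ one order on the $\Sigma_1$-parts. The $\Sigma_1$-parts of the best models of $\alpha\wedge\gamma\wedge e$ are the best models of $\alpha$ in that order, for any satisfiable $\gamma$.

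In a Dempster model we have $\kappa(a,b,e)=\kappa_1(a,e)+\kappa_2(b,e)$, so the condition holds. ∎

Least commitment validates no additional schemata of the usual form. Call a schema *positive* if marked variables occur only positively in antecedents and only negatively in consequents. All the schemata above are positive.

**Lemma 2.** A positive schema that LCD-consequence obeys on every base is sound.

*Proof.* Suppose that an instance fails in a Dempster model. We may take the weights to be integers. Replace each $d$ by $w_d$ defaults $\top\to\phi_d\wedge\neg t$, each with its own new atom $t$. Put $t$ in a part containing an atom of $d$, and add $\neg t$ to the marked formulae whose scope includes that part.

In the new base some world violates nothing, and each default can be violated alone. The constraints of LCD therefore say only that each mass of doubt is infinitesimal, and least commitment makes them equal (as in Benferhat et al., 1995, Example 8). So LCD ranks worlds by their number of violations.

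An assertion $F\mathrel{|\!\sim}F'$ is decided by the least numbers of violations among the models of $F$ and of $F\wedge\neg F'$. By positivity, making all the new atoms false preserves both formulae, and it adds no violation. Hence these least numbers are the old minima of $\kappa$, and the instance fails for LCD. ∎

**Definition 2.** A ranking for $\Delta$ is *$K$-factorable* if the following holds for every set $Z$ of at most $K$ worlds that contains a best world. There are functions $\psi_d\ge0$, each depending only on the atoms of $d$, whose sum represents $\preceq$ on $Z$ and has minimum 0 on $Z$. The ranking is *factorable* if this holds for every $K$.

A factorable ranking is thus the result of Dempster's rule applied to consonant belief functions, one on the atoms of each default, that give worlds the plausibilities $\varepsilon^{\psi_d}$. The common zero of the $\psi_d$ means that the combination has no conflict. Every Dempster model is factorable.

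**Theorem 1.**

a) For each sound schema there is a $K$ such that all $K$-factorable rankings, for all bases, obey it.

b) A ranking obeys all sound schemata iff it is factorable.

*Proof.* a) Let the schema have $s$ variables, and put $K=2^{rs}$. The formulae of an instance divide the worlds into at most $2^s$ nonempty cells. Choose a best world in each cell. The truth of $\Phi$ depends only on which cells are nonempty and on how these worlds are ordered.

Let $Z_i$ be the set of their restrictions to $\Sigma_i$, and let $Z=Z_1\times\dots\times Z_r$. Then $|Z|\le K$ and $Z$ contains a best world, so Definition 2 provides functions $\psi_d$. Form a new weighted base over $\Sigma$, containing:

- $\top\to\neg a$ with weight $\psi_d(a)$, for each $d$ and each assignment $a$ to its atoms with $\psi_d(a)>0$;
- $\top\to\bigvee Z_i$ with a weight larger than $\max_Z\sum_d\psi_d$, for each nonempty $\Sigma_i$.

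Some world violates none of these defaults, so we have a Dempster model. The index of each nonempty part belongs to a member of $\mathcal H$, because every atom occurs in $\Delta$. Hence our instance is also an instance for the new base. The new model agrees with $\preceq$ on $Z$ and puts all other worlds above $Z$. It therefore orders the cells as $\preceq$ does, and $\Phi$ holds by soundness.

b) One direction follows from (a). For the other, let $\preceq$ be a non-factorable ranking on $r$ atoms, with a best world $\omega^*$. We build a schema with $r$ parts, taking for $\mathcal H$ the atom sets of the defaults. Use two marked variables $X_i^0,X_i^1$ of scope $\{i\}$, and put $F_\omega=\bigwedge_iX_i^{\omega(i)}$. Let $\Phi$ deny the conjunction of the following statements:

- $\top\mathrel{|\!\sim}\neg F_{\omega^*}$ fails;
- for all $\omega,\omega'$, the assertion $F_\omega\vee F_{\omega'}\mathrel{|\!\sim}\neg F_\omega$ fails exactly when $\omega\preceq\omega'$.

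Our ranking does not obey this schema. Suppose that a Dempster model $\kappa$ of some base did not obey it either. Then $\omega\mapsto\kappa(F_\omega)$ would represent $\preceq$ and vanish at $\omega^*$. It would also be a sum of nonnegative functions, each depending on the coordinates in one $H\in\mathcal H$. This would make $\preceq$ factorable. So the schema is sound. ∎

## 4. Entailment based on postulates

For a set $\Pi$ of sound schemata, write $\alpha\mathrel{|\!\sim}_\Pi\beta$ if every model of $\Delta$ that obeys $\Pi$ accepts $\alpha\mathrel{|\!\sim}\beta$. We write $\mathrel{|\!\sim}_{ci}$ when $\Pi$ consists of (CI), and $\mathrel{|\!\sim}_{all}$ when it consists of all sound schemata. These relations contain $\Delta$, satisfy **P**, and are unaffected by duplicating a default.

**Example 1.** Let $\Delta=\{b\to f,\ p\to\neg f,\ p\to b,\ b\to l,\ r\to r\}$, for bird, flies, penguin, legs and red. System **P** gives $b\wedge p\mathrel{|\!\sim}_{ci}\neg f$. Taking $\Sigma_2=\{r\}$ and $\Sigma_3=\emptyset$ gives $b\wedge r\mathrel{|\!\sim}_{ci}f$. Taking $\Sigma_1=\{l\}$ and $\Sigma_3=\{b\}$ gives $b\wedge p\mathrel{|\!\sim}_{ci}l$, and then $p\mathrel{|\!\sim}_{ci}l$ by Cut.

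Ambiguity is preserved too. For $\{b\to f,\ p\to\neg f,\ p\to b,\ m\to f\}$, the Dempster model with weights $1,2,2,1$ leaves $f$ undecided given $b\wedge p\wedge m$. For $\{q\to p,\ e\to p,\ r\to\neg p\}$, the weights $1,1,2$ leave $p$ undecided given $q\wedge e\wedge r$. So $\mathrel{|\!\sim}_{ci}$ is silent in both cases. In the second, LCD concludes $p$, a result its authors found questionable. ∎

**Proposition 1.** Deciding $\mathrel{|\!\sim}_{ci}$ is in coNEXPTIME. If the number of atoms per default is bounded, deciding $\mathrel{|\!\sim}_{all}$ is in $\Pi_2^p$.

*Proof.* For the first claim, guess a ranking and check in exponential time that it is a model, meets the condition of Lemma 1, and rejects the query.

For the second, a countermodel is factorable by Theorem 1. The tables $\psi_d$ representing it solve a linear system with coefficients $0,\pm1$ in polynomially many unknowns, so they can be chosen with polynomially many bits. Guess these tables, a common zero, a best model of each antecedent, and a best model of $\alpha$ that falsifies $\beta$. The remaining check is in coNP. ∎

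Our lower bound uses very simple bases. For a finite set $U$, let $\Delta_U$ contain, for each $i\in U$, the defaults

$$\top\to\neg x_i,\qquad x_i\vee y_i\to\neg y_i,\qquad y_i\vee z_i\to\neg z_i .$$

They say that $x_i$, $y_i$ and $z_i$ are increasingly exceptional.

**Theorem 2.** Let $\Pi$ be any finite set of sound schemata.

a) For some $\Delta_U$, the relation $\mathrel{|\!\sim}_\Pi$ is strictly weaker than $\mathrel{|\!\sim}_{all}$. In particular, it misses a conclusion accepted by every Dempster model.

b) If $\Pi$ contains (CI), then deciding $\alpha\mathrel{|\!\sim}_\Pi\beta$, given $\Delta_U$, $\alpha$ and $\beta$, is coNEXPTIME-hard. In particular, $\mathrel{|\!\sim}_{ci}$ is coNEXPTIME-complete.

Part (a) also covers calculi that close $\Delta$ under finitely many sound rule schemata, with or without rational monotonicity, since all their conclusions belong to some $\mathrel{|\!\sim}_\Pi$. By the time hierarchy theorems, the problems in (b) cannot be decided in time $2^{n^{o(1)}}$ and have no proof system with polynomial-size proofs. Neither statement needs a complexity assumption.

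We reduce from succinct 3-SAT. An instance is a propositional formula $\chi$ whose variables are the bits of a string $\sigma$, where a fixed initial segment of $\sigma$ names three literals. It describes the set $C_\chi$ of the clauses named by the strings that satisfy $\chi$. Satisfiability is NEXPTIME-complete when the clauses are produced by a circuit (Papadimitriou and Yannakakis, 1986; Papadimitriou, 1994, ch. 20). Our form follows by including the input and gate values of the circuit in $\sigma$.

**Theorem 3.** For each $K$ there is a polynomial-time map from $\chi$ to a base $\Delta_U$ and a query $\alpha\mathrel{|\!\sim}\beta$ such that:

a) if $C_\chi$ is unsatisfiable, every model of $\Delta_U$ that obeys (CI) accepts the query;

b) if $C_\chi$ is satisfiable, some $K$-factorable model of $\Delta_U$ rejects it;

c) for some satisfiable $C_\chi$, every factorable model of $\Delta_U$ accepts it.

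*Proof of Theorem 2.* By Theorem 1(a), choose $K$ so that all $K$-factorable rankings obey $\Pi$. Parts (b) and (c) of Theorem 3, with Theorem 1(b), give the first claim. If $\Pi$ contains (CI), parts (a) and (b) show that $\alpha\mathrel{|\!\sim}_\Pi\beta$ iff $C_\chi$ is unsatisfiable. Proposition 1 gives the upper bound for $\mathrel{|\!\sim}_{ci}$. ∎

## 5. Tools for locally additive rankings

To prove Theorem 3(b), we must store an exponentially long truth assignment in a ranking that looks additive on any $K$ worlds. We prepare three lemmas.

Say that a ranking of the subsets of a finite set is *$k$-cancellative* if no list of at most $k$ comparisons $W_j\preceq W_j'$, one of them strict, has $\sum_j(1_{W'_j}-1_{W_j})=0$. Repetitions are allowed. These are the conditions of Kraft et al. (1959) and Scott (1964).

**Lemma 3.** For each $K$ there is a $k\ge3$ such that a $k$-cancellative ranking is represented, on any $K$ sets, by a sum of real weights of their elements.

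*Proof.* If no weights exist, the theorem of the alternative gives a vanishing list of comparisons among the $K$ sets. Which lists qualify depends only on the order of the sets and on which membership patterns in $\{0,1\}^K$ occur. There are finitely many cases, so the length of a shortest list is bounded in terms of $K$. ∎

The next lemma is the heart of the proof. It lets us evaluate tripling as multiplication by $2^\rho$, for a rational $\rho$ near $\theta=\log_23$, without any short calculation detecting the error. The use of a function that is almost additive on short sums but far from linear is borrowed from the theory of quasi-linear maps (Ribe, 1979; Kalton and Peck, 1979). Here we also need the error never to affect a sign.

Put $R=18$. A real number is *$b$-sparse* if it is a sum of at most $R$ terms $\pm b^t$ with $t\in\mathbb Z$. Write

$$Q^{[\rho]}=\operatorname{sgn}(Q)\,|Q|^{\rho/\theta},\qquad\text{so that}\qquad(3^i)^{[\rho]}=2^{i\rho}.$$

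**Lemma 4.** For each $k$ there are infinitely many rationals $\rho\in[1,2]$ for which some $c\in[1,2)$ and $\delta\in(0,1)$ satisfy:

a) $|P+cQ^{[\rho]}|\ge\delta\max(|P|,c|Q^{[\rho]}|)$ for all 2-sparse $P$ and 3-sparse $Q$;

b) $|\sum_jQ_j^{[\rho]}|\le\frac\delta4\max_j|Q_j^{[\rho]}|$ whenever $Q_1+\dots+Q_k=0$.

*Proof.* Since $\theta$ is irrational, Dirichlet's theorem gives infinitely many $\rho=p/q$ with $|\rho-\theta|<q^{-2}$. We show that all those with large $q$ work. Implied constants are absolute.

Let $b\in\{2,3\}$, and let $P\ne0$ be $b$-sparse, with exponents $t_1\ge t_2\ge\cdots$. After deleting initial terms, we may assume that no initial partial sum is zero. Let $j$ be the first index with $t_j-t_{j+1}>6$, or the last index if there is none. The first $j$ terms sum to a nonzero multiple of $b^{t_j}$. The others sum to at most $Rb^{t_j-7}<b^{t_j}/2$ in absolute value. Hence $|P|\ge b^{t_1-6R}/2$.

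Put $D=\lceil2\log_2q\rceil$. By this lower bound, dropping the terms with exponents below $t_1-D$ changes $\log_b|P|$ by $O(q^{-2})$. The truncated sum, divided by $b^{t_1}$, takes at most $(2D+3)^R$ values. So there is a set $E_b$ of at most $(2D+3)^R$ reals, independent of $P$, such that $\log_b|P|$ is within $O(q^{-2})$ of $E_b+\mathbb Z$.

Now let $P\neq0$ be 2-sparse and $Q\ne0$ be 3-sparse. The number

$$\log_2|P|-\log_2|Q^{[\rho]}|=\log_2|P|-\tfrac pq\log_3|Q|$$

is within $O(q^{-2})$ of the set $E_2-\rho E_3+\frac1q\mathbb Z$. Modulo $1/q$, this set has at most $J=(2D+3)^{2R}$ points. Choose $\log_2c\in[0,1/q)$ at distance at least $1/(2qJ)$ from it, and put $\delta=1/(8qJ)$.

Since $J$ is polylogarithmic in $q$, we have $q^{-2}=o(\delta)$. For large $q$, the binary logarithms of $|P|$ and $c|Q^{[\rho]}|$ therefore differ by at least $2\delta$. As $1-2^{-2\delta}\ge\delta$, this gives (a). The case where $P$ or $Q$ is zero is trivial.

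For (b), let $\mu=\rho/\theta\ge1/2$. For $0<u\le1$, the mean value theorem gives

$$|u^\mu-u|\le|\mu-1|\sqrt u\,|\ln u|\le q^{-2}.$$

By homogeneity we may assume $\max_j|Q_j|=1$. Then $|\sum_jQ_j^{[\rho]}|\le kq^{-2}\le\delta/4$ for large $q$. ∎

Note that (a) remains true when $c$ is multiplied by a power of 2.

The third lemma encodes exponentially many objects by polynomially many atoms. Let $h=\max(kR,\,2R(R+1))$. A *name* is a string $u\in\{0,1\}^N$. A *feature* is a pair $(I,S)$, where $I$ is a set of at most $h$ positions and $S\subseteq\{0,1\}^I$. For fixed $k$, the set $\mathcal F$ of features has size polynomial in $N$.

Let $e(u)\in\{0,1\}^{\mathcal F}$ have a 1 at $(I,S)$ iff $u|_I\in S$. Exactly half of its entries are 1. Extend $e$ linearly to real combinations $\xi$ of names. Regarding $\xi$ as a signed measure with marginals $\xi_I$, the entry of $e(\xi)$ at $(I,S)$ is $\xi_I(S)$.

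**Lemma 5.**

a) If $e(\xi)=0$ and $\xi$ involves at most $h+1$ names, then $\xi=0$.

b) If $e(\xi)$ has integer entries in $[-9,9]$, then $e(\xi)=e(\xi')$ for a unique integer combination $\xi'$ with $\|\xi'\|_1\le R$.

*Proof.* One string can be distinguished from $j$ others by at most $j$ positions. So a signed measure on at most $j+1$ strings is zero if all its marginals on at most $j$ positions are zero. This proves (a), and uniqueness in (b).

For existence, note that each $\xi_I$ with $|I|\le h$ is integer-valued, with positive and negative parts of mass at most 9. Its support thus has at most $R$ points. The size of the support cannot decrease when $I$ grows.

Start from $I=\emptyset$, and add a set $I'$ of at most $2R$ positions whenever this enlarges the support. Since $h\ge2R(R+1)$, the process stops after at most $R$ steps. For the final $I$ and every $I'$ with $|I'|\le2R$, restriction maps the support of $\xi_{I\cup I'}$ bijectively onto that of $\xi_I$, preserving masses.

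Taking singletons for $I'$, we extend each support point of $\xi_I$ to a name. Let $\xi'$ give these names the corresponding masses. Then $\|\xi'\|_1\le R$. By consistency of the marginals, $\xi'_{I\cup I'}=\xi_{I\cup I'}$ whenever $|I'|\le2R$.

Finally, let $|I''|\le h$. The measure $\xi_{I''}-\xi'_{I''}$ has at most $2R$ support points, and its marginals on at most $2R$ positions vanish. It is therefore zero, and $e(\xi)=e(\xi')$. ∎

## 6. Proof of Theorem 3

Fix $K$, and take $k$ from Lemma 3. Take two rationals $\rho_-<\rho_+$ from Lemma 4, with denominators $q_\pm$ and constants $c_\pm,\delta_\pm$. Put $n=6q_-q_+$, so that $n\rho_-$ and $n\rho_+$ are integers differing by at least 6. Choose a power of two $G\ge n+2$ such that

$$\tau:=8(R3^n)^2\,2^{-G}\le\frac{\min(\delta_-,\delta_+)}{4kR}.$$

All these constants depend only on $K$.

### 6.1. The base and the query

Let the strings $\sigma$ have $l$ bits, and read them as integers. An *occurrence* is a number $o=4\sigma+j$ with $j\in\{1,2,3\}$. Its literal is the $j$-th literal named by $\sigma$. Put $T=2^{l+2}G$. For each occurrence, introduce *nodes* $u_{o,0},\dots,u_{o,T}$ and, for $0\le t<T$, multipliers

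$$\lambda_{o,t}=\begin{cases}2&\text{if } t<oG\text{ or }t\ge(o+1)G,\\ 3&\text{if } oG+1\le t\le oG+n,\\ 1&\text{otherwise.}\end{cases}$$

Each chain of nodes thus doubles, except in a window of its own where it triples $n$ times. Consider the following formal inequalities.

**(I1)** $u_{o,0}+u_{o',0}<0$, whenever $o$ and $o'$ have complementary literals.

**(I2)** $u_{o,t+1}<\lambda_{o,t}\,u_{o,t}$, for all $o$ and all $t<T$.

**(I3)** $0<u_{4\sigma+1,T}+u_{4\sigma+2,T}+u_{4\sigma+3,T}$, whenever $\sigma$ satisfies $\chi$.

Name each node by the binary digits of $o$ and $t$, and use the all-zero name as a *blank*. Each side of an inequality is a sum of at most three nodes. An *arrangement* of that side is a triple listing these nodes in any order, with multiplicity, padded by blanks. A pair of triples $(\mathbf u,\mathbf v)$ is *required* if they are arrangements of the left and right sides of one inequality.

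Let $U=\{1,2,3\}\times\mathcal F$, and let $E(\mathbf u)\subseteq U$ have indicator vector $(e(u_1),e(u_2),e(u_3))$. For $A\subseteq U$, write $x(A)=\{x_i\mid i\in A\}$, and likewise $z(A)$.

The base is $\Delta_U$. The models of $\alpha$ are the world $\omega_0=z(U)$ and the worlds

$$\omega_{\mathbf u,\mathbf v}=z(U\setminus E(\mathbf u))\cup x(E(\mathbf v)),\qquad(\mathbf u,\mathbf v)\text{ required}.$$

The formula $\beta$ says that the world is not $\omega_0$. So a ranking rejects the query iff $\omega_0\preceq\omega_{\mathbf u,\mathbf v}$ for all required pairs.

The formula $\alpha$ can be written in polynomial time without auxiliary atoms. Each bit of the six names is read from one $x$-atom or $z$-atom, using a feature on a single position. Every other $x$-atom or $z$-atom must equal a function of at most $h$ of these bits, and all $y$-atoms must be false. Being a required pair is a fixed Boolean combination of equality tests, successor tests and instances of $\chi$, all of which have formulae of polynomial size.

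### 6.2. From a countermodel to a truth assignment

We prove (a). Let $\preceq$ be a model of $\Delta_U$ that obeys (CI) and rejects the query.

First, $\{x_i\}\prec\{z_i\}$. Indeed, let $\omega$ be a best model of $x_i\vee y_i$, and $\omega'$ a best model of $y_i\vee z_i$. The defaults give $\omega\models x_i\wedge\neg y_i$ and $\omega'\models y_i$. They also give $\omega\prec\omega'$, and show that $\omega'$ is strictly better than every model of $z_i$. So $z_i$ is false in $\omega$, and replacing $x_i$ by $z_i$ in $\omega$ gives a strictly worse world. Now apply Lemma 1 with $\Sigma_1=\{x_i,y_i,z_i\}$ and $\Sigma_3=\emptyset$.

Next, let $\Sigma_3$ be the set of all $y$-atoms. Each default has only one atom outside $\Sigma_3$, so Lemma 1 applies to every partition of the other atoms. Among worlds without $y$-atoms, common atoms can therefore be cancelled from any comparison.

Replacing one atom at a time, we get $x(A)\prec z(A)$ for nonempty $A$. Cancelling in $\omega_0\preceq\omega_{\mathbf u,\mathbf v}$, we get $z(E(\mathbf u))\preceq x(E(\mathbf v))$. Identify a triple $\mathbf u$ with the world $x(E(\mathbf u))$. We have shown that

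$$\mathbf u\prec\mathbf v\quad\text{for every required pair.}\tag{1}$$

Call a node *heavy at place $j$* if writing it over a blank in place $j$ makes a triple strictly worse. By cancellation, this does not depend on the other two places. A triple that is strictly worse than the blank triple must contain a node that is heavy at its place.

By (1) and (I3), each clause of $C_\chi$ has an occurrence $o$ such that $u_{o,T}$ is heavy somewhere. Choose one for each clause. If $u_{o,t+1}$ is heavy somewhere, (I2) shows that every set of $\lambda_{o,t}$ places contains one at which $u_{o,t}$ is heavy. Descending to $t=0$, where $\lambda_{o,0}\le2$, we find that $u_{o,0}$ is heavy at two or more places.

Suppose that two chosen occurrences had complementary literals. We could put their initial nodes at distinct places where they are heavy. The resulting triple would be strictly worse than the blank one, contrary to (1) and (I1). So the chosen literals are consistent, and $C_\chi$ is satisfiable.

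### 6.3. From a truth assignment to a countermodel

We prove (b). Fix an assignment satisfying $C_\chi$. Put $s_o=1$ if the literal of $o$ is true, and $s_o=-1$ otherwise. Let $\rho_o,c_o,\delta_o$ be the constants with the corresponding sign. The idea is that true literals will gain more than false ones from the same $n$ triplings.

Take a basis vector $\mathbf b$, and one more basis vector $\mathbf b_o$ for each occurrence. Call a vector *short* if it is a sum of at most $R$ vectors of the forms $\pm2^t\mathbf b$ ($t\ge0$) and $\pm3^i\mathbf b_o$ ($0\le i\le n$). Define an odd function by

$$f\Big(P\mathbf b+\sum_oQ_o\mathbf b_o\Big)=P+\sum_oc_o\,2^{oG-s_o}\,Q_o^{[\rho_o]}.\tag{2}$$

**Lemma 6.** If $v_1,\dots,v_k$ are short, $\sum_jv_j=0$ and all $f(v_j)\ge0$, then all $v_j=0$.

*Proof.* This is clear if only $\mathbf b$ occurs. Otherwise, let $o$ be the largest occurrence with a nonzero coordinate in some $v_j$, and put $\delta=\delta_o$. Let $M>0$ be the largest absolute value of a term in the $k$ sums (2).

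A nonzero term belonging to an occurrence $o'$ has absolute value between $2^{o'G-1}$ and $2^{o'G+2}(R3^n)^2$. Each term with $o'<o$ is therefore at most $\tau M$ in absolute value. There are at most $kR$ nonzero such terms, so together they contribute at most $\delta M/4$.

Let $f_j$ be the sum of the two remaining terms of $f(v_j)$. The $\mathbf b$-coordinates sum to zero, and so do the $\mathbf b_o$-coordinates. Lemma 4(b) gives $|\sum_jf_j|\le\delta M/4$, and hence $\sum_jf(v_j)\le\delta M/2$.

Since $\tau<1$, the maximum $M$ is attained by a term of some $f_j$. Lemma 4(a) gives $|f_j|\ge\delta M$ for this $j$, so $f(v_j)=|f(v_j)|\ge3\delta M/4$. As all the values are nonnegative, this is a contradiction. ∎

Define a linear map $\iota$ on combinations of names by

$$\iota(u_{o,t})=\begin{cases}s_o\,2^t\,\mathbf b&\text{if } t\le oG,\\ s_o\,3^{t-oG-1}\,\mathbf b_o&\text{if } oG+1\le t\le oG+n+1,\\ s_o\,2^{\max(t-G,\,oG)+n\rho_o-2s_o}\,\mathbf b&\text{if } t\ge oG+n+2.\end{cases}$$

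Define a linear functional by $\nu(u_{o,t})=-4^t$. Both maps send the blank and all unused names to zero.

**Lemma 7.** Let $\xi$ be the right side minus the left side of one of (I1)–(I3). Then either $f(\iota\xi)>0$, or $\iota\xi=0$ and $\nu(\xi)>0$.

*Proof.* For (I1) we have $\iota\xi=0$ and $\nu(\xi)=2$.

For (I2) we have $\nu(\xi)=(4-\lambda_{o,t})4^t>0$, and $\iota\xi=0$ except at two steps. At $t=oG$ and $t=oG+n+1$, the value $f(\iota\xi)$ is respectively

$$s_o2^{oG}(1-c_o2^{-s_o})\qquad\text{and}\qquad s_o2^{oG+n\rho_o-s_o}(c_o-2^{-s_o}).$$

Both are positive for either sign $s_o$, since $1\le c_o<2$.

For (I3), at least one literal is true, so

$$f(\iota\xi)\ge2^{T-G}\big(2^{n\rho_+-2}-2\cdot2^{n\rho_-+2}\big)>0.\qquad∎$$

We can now define the ranking. Each feature corresponds to nine atoms, given by three places and three letters. For $Y\in\{-1,0,1\}^\Sigma$, let $\pi Y\in[-9,9]^{\mathcal F}$ add the nine entries belonging to each feature.

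Let $L$ be the image of $e$. Choose a linear functional $g$ that vanishes on $L$ and on none of the finitely many integer vectors in $[-9,9]^{\mathcal F}\setminus L$. If $\pi Y\in L$, let $\xi_Y$ be the combination that Lemma 5(b) assigns to $\pi Y$. Otherwise let $\xi_Y=0$. In both cases $\iota\xi_Y$ is short. The *key* of $Y$ is the list

$$\Big(\ \sum_{a\in\Sigma}Y_a,\quad g(\pi Y),\quad f(\iota\xi_Y),\quad\nu(\xi_Y),\quad\sum_{i\in U}(Y_{y_i}+2Y_{z_i})\ \Big).$$

Put $W\preceq W'$ iff the key of $1_{W'}-1_W$ is lexicographically nonnegative. The key is an odd function, so this relation is total.

*The relation is $k$-cancellative.* Suppose that $Y_1,\dots,Y_k$ have nonnegative keys and sum to zero. Shorter lists can be padded with zeros.

By linearity the first entries of the keys are all zero, and then so are the second entries. Hence all $\pi Y_j$ lie in $L$, and $e(\sum_j\xi_{Y_j})=0$. This sum involves at most $kR\le h$ names, so it is zero by Lemma 5(a). Lemma 6 now shows that the third entries are all zero. The fourth and fifth follow by linearity. So no comparison is strict.

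Since $k\ge3$, this also proves transitivity, and $\preceq$ is a ranking.

*It is $K$-factorable.* By Lemma 3, it is represented on any $K$ worlds by weights on the atoms. Worlds with fewer atoms are always strictly better, so adding one large constant to all the weights preserves the representation and makes them positive. Each atom is true exactly when the corresponding default of $\Delta_U$ is violated, and the best world is $\emptyset$. These weights therefore give the functions required by Definition 2.

*It is a model of $\Delta_U$.* The last entry of the key gives $\{x_i\}\prec\{y_i\}\prec\{z_i\}$. So the unique best models of the three antecedents are $\emptyset$, $\{x_i\}$ and $\{y_i\}$.

*It rejects the query.* For a required pair, let $Y=1_{\omega_{\mathbf u,\mathbf v}}-1_{\omega_0}$. Then $\pi Y=\sum_je(v_j)-\sum_je(u_j)$, and the first two entries of the key vanish. By uniqueness in Lemma 5(b), $\xi_Y=\sum_jv_j-\sum_ju_j$. Lemma 7 gives $\omega_0\prec\omega_{\mathbf u,\mathbf v}$. This proves (b).

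### 6.4. A conclusion that is missed

For (c), let $C_\chi$ consist of $a\vee b\vee c$ and $\neg a\vee\neg b\vee\neg c$, each named by one string. This set is satisfiable. Suppose that a factorable model rejected the query. It obeys (CI), so (1) holds.

Each default of $\Delta_U$ contains at most one $x$-atom. On triples, $\sum_d\psi_d$ therefore equals a constant plus $H_1(u_1)+H_2(u_2)+H_3(u_3)$, where each $H_j$ vanishes on the blank. Adding (1) over the three cyclic shifts of an arrangement, we see that $H=H_1+H_2+H_3$ is a real solution of (I1)–(I3).

The multipliers of every chain have the same product $\Lambda=2^{T-G}3^n$. Summing over the six occurrences gives

$$0<\sum_oH(u_{o,T})<\Lambda\sum_oH(u_{o,0})<0,$$

which is impossible. This completes the proof of Theorem 3. ∎

## 7. Postulates that compare bases

A schema speaks about one base at a time. This restriction matters, because finitely many postulates relating different bases can force a product form. The argument below adapts the duplication idea behind polarization (Kraft et al., 1959), and ends with the algebraic step of the Hammersley–Clifford theorem (Besag, 1974).

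Call two atoms *linked* if they occur in one default. A *clique* is a set of pairwise linked atoms.

**Proposition 2.** Suppose that every base that has a model is assigned one model obeying (CI). Suppose also that the assignment commutes with renaming atoms, and that adding defaults over new atoms does not change the assertions accepted over the old atoms. Then each assigned ranking is represented by a sum of real functions, each depending on one clique.

*Proof.* Consider the union of several disjoint copies of $\Delta$. Its worlds are tuples of worlds of $\Delta$. Permuting the copies is an automorphism of a finite ranking, so it preserves the rank of each tuple. By (CI) and the hypotheses, tuples that differ in one entry are ordered as those entries are.

Let $a,b$ be unlinked, and let $\omega_{ij}$ be four worlds that give them the values $i,j$ and agree elsewhere. The tuples $(\omega_{00},\omega_{10},\dots)$ and $(\omega_{10},\omega_{00},\dots)$ have equal rank and differ only on copies of $a$. By Lemma 1 we may change the second copy of $b$ in both. So $(\omega_{00},\omega_{11},\dots)$ and $(\omega_{10},\omega_{01},\dots)$ have equal rank.

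We claim that some real function $\kappa$ represents the ranking of $\Delta$ and satisfies all the equations

$$\kappa(\omega_{00})+\kappa(\omega_{11})=\kappa(\omega_{10})+\kappa(\omega_{01}).$$

Otherwise, the theorem of the alternative gives a vanishing list of comparisons and equations, including a strict comparison. Concatenate the left sides into one tuple and the right sides into another. The first tuple is strictly better than the second, yet is a permutation of it. This proves the claim.

The equations say that no monomial in the multilinear expansion of $\kappa$ contains two unlinked atoms. ∎

Such a ranking is again induced by Dempster's rule, now applied to belief functions on cliques, possibly with conflict. The price is counting. For $\{\top\to a,\top\to b,\top\to c\}$, the hypotheses make the three single violations equally bad, so any one violation is preferred to the other two together. This is the kind of behaviour that Benferhat et al. questioned in LCD.

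## 8. Conclusions

The sound schemata characterize conflict-free combination of local belief functions, but only when infinitely many are used. Every finite selection misses a conclusion shared by all Dempster models. Once it includes conditional independence, it also makes entailment over rankings coNEXPTIME-hard, on bases where the full set gives a problem in $\Pi_2^p$. By Lemma 2, this applies to every finite list of positive schemata obeyed by LCD. The numerical independence assumption therefore has a computational justification, whatever one thinks of the sources it describes.

Our lower bound uses total rankings, arbitrary propositional evidence, and conditional independence for all splittings. We leave open its analogues for partial orders, for conjunctive evidence, and for safe splittings only.

## References

Beierle, C., Eichhorn, C. and Kern-Isberner, G. (2016) Skeptical inference based on c-representations and its characterization as a constraint satisfaction problem. Procs. of FoIKS 2016.

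Benferhat, S., Saffiotti, A. and Smets, P. (1995) Belief functions and default reasoning. Procs. of UAI'95.

Benferhat, S., Saffiotti, A. and Smets, P. (2000) Belief functions and default reasoning. *Artificial Intelligence* 122, 1–69.

Besag, J. (1974) Spatial interaction and the statistical analysis of lattice systems. *J. Royal Statistical Society B* 36, 192–236.

Eiter, T. and Lukasiewicz, T. (2000) Default reasoning from conditional knowledge bases: complexity and tractable cases. *Artificial Intelligence* 124, 169–241.

Heyninck, J., Kern-Isberner, G., Meyer, T., Haldimann, J. and Beierle, C. (2023) Conditional syntax splitting for non-monotonic inference operators. Procs. of AAAI 2023.

Ibeling, D., Icard, T., Mierzewski, K. and Mossé, M. (2023) Probing the quantitative–qualitative divide in probabilistic reasoning. arXiv:2307.05659.

Kalton, N. J. and Peck, N. T. (1979) Twisted sums of sequence spaces and the three space problem. *Trans. AMS* 255, 1–30.

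Kern-Isberner, G. (2001) *Conditionals in Nonmonotonic Reasoning and Belief Revision*. Springer, LNAI 2087.

Kern-Isberner, G., Beierle, C. and Brewka, G. (2020) Syntax splitting = relevance + independence: new postulates for nonmonotonic reasoning from conditional belief bases. Procs. of KR 2020.

Kraft, C. H., Pratt, J. W. and Seidenberg, A. (1959) Intuitive probability on finite sets. *Annals of Mathematical Statistics* 30, 408–419.

Kraus, S., Lehmann, D. and Magidor, M. (1990) Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44, 167–207.

Lehmann, D. and Magidor, M. (1992) What does a conditional knowledge base entail? *Artificial Intelligence* 55, 1–60.

Papadimitriou, C. H. (1994) *Computational Complexity*. Addison-Wesley.

Papadimitriou, C. H. and Yannakakis, M. (1986) A note on succinct representations of graphs. *Information and Control* 71, 181–185.

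Ribe, M. (1979) Examples for the nonlocally convex three space problem. *Proc. AMS* 73, 351–355.

Scott, D. (1964) Measurement structures and linear inequalities. *J. Mathematical Psychology* 1, 233–247.

Scott, D. and Suppes, P. (1958) Foundational aspects of theories of measurement. *J. Symbolic Logic* 23, 113–128.
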